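\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\def\e{\varepsilon}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\dc{d_{conc}}

\title{Sampling in Gromov's concentration distance:\\ matching bounds over subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pestov's sampling theorem uses covering numbers to bound the size beyond which i.i.d.\ samples of a metric space with measure $\mu$ are $\e$-close to the space in Gromov's concentration distance. We replace it with the bound $M+K/\e^2$, where $M$ reflects the mass of small balls and $K$ the extent to which the space can be broken into separated pieces. The bound holds on every complete separable space, uniformly over all probability measures $\nu\le2\mu$. Under this uniformity requirement it is also necessary for each individual space, at confidence $1/2$, up to absolute constant factors in size and accuracy and an additive term $\e^{-2}$. For the measure $\mu$ alone we obtain upper and lower bounds a factor $1/\e$ apart, and show that both are attained.
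\end{abstract}

\section{Introduction}

A rule of thumb going back to Dudley \cite{dudley} ties the number of observations needed to learn a distribution to the number of small balls needed to cover it. The sampling theorem in Pestov's theory of intrinsic dimension \cite{pestov} follows this rule. It says that a totally bounded non-atomic space $\Omega$ of diameter one is $\e$-close to its random sample in Gromov's distance $\dc$ once the sample size exceeds $\e^{-4}$ times a certain entropy term. As a consequence, the intrinsic dimension of a large sample approximates that of $\Omega$.

This article shows that the decisive question is how well $\Omega$ can be split into separated pieces, whatever their diameters. We ask four things of a sampling theorem.

1. It should apply to every complete separable space with a probability measure, bounded or not, with or without atoms.

2. It should contain the covering bounds, and improve on them by a power of $\e$ where the geometry permits.

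3. Like a covering bound, it should remain valid for every \emph{subpopulation}, that is, every probability measure $\nu\le2\mu$. Subject to this, it should be the best possible for each space.

4. It should also give the best possible sample size for the single measure $\mu$.

We achieve (1) and (2). We achieve (3) at confidence $1/2$, up to absolute constant factors in the size and the accuracy and an additive term $\e^{-2}$. In general we achieve (4) only to within a further factor $1/\e$, and an example shows that both ends of this range occur. Throughout, sample size means the threshold beyond which all larger samples succeed, as in \cite{pestov}.

The closest earlier result is Dudley's bound for the Prokhorov distance, which dominates $\dc$. It gives the sample size $O(N/\e^2)$, where $N$ is a covering number at scale $\e$, and so is already stronger than the theorem in \cite{pestov}. Lower bounds for the Prokhorov or mass transportation distances do not carry over to $\dc$. Gromov's distance may match a feature with any other feature, and this is why a high-dimensional sphere is close to a single point. We know of no earlier lower bound on the sample size in $\dc$ valid for an arbitrary space.

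Section \ref{s:setting} introduces three invariants $M(\e)$, $K(\e)$ and $L(\e)$. In Section \ref{s:upper} we prove that, at fixed confidence and accuracy $100\e$, about $M+K/\e^2$ points suffice for all subpopulations, and about $L/\e$ points suffice for $\mu$ itself (Theorem \ref{th:upper}). In Section \ref{s:lower} we prove the lower bounds $L$ for $\mu$ (Theorem \ref{th:single}) and $M+K/\e^2$ for its subpopulations (Theorem \ref{th:lower}), up to constants and additive terms $\e^{-1}$ and $\e^{-2}$ respectively. Both rest on the fact that $\dc$ controls the masses of arbitrarily many separated sets at once.

Section \ref{s:cons} draws consequences. For instance, a closed connected Riemannian manifold of dimension $q\ge3$ with its normalized volume needs $\Theta(\e^{-q}\log(1/\e))$ points, and its subpopulations need $\Theta(\e^{-q-2})$. Section \ref{s:comparison} compares our results with earlier ones and corrects a missing square in the arXiv version of \cite{pestov}.

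\section{Spaces, samples and separated families}\label{s:setting}

\subsection{Gromov's distance and sample size}

An \emph{$mm$-space} $(\Omega,d,\mu)$ is a complete separable metric space with a Borel probability measure. Its \emph{features} are the real-valued $1$-Lipschitz functions. We write $B(x,r)$ for the closed ball and $A^r=\{x\colon d(x,A)\le r\}$. Throughout, $0<\e,\delta\le1/2$, and $C,c$ are positive absolute constants whose values may change from line to line.

Let $\pi$ be a probability measure on the product of two $mm$-spaces $X,Y$, with the given measures as marginals. Call $\pi$ an \emph{$\eta$-coupling} if every feature $f$ of $X$ admits a feature $g$ of $Y$ with
\[\pi\{(x,y)\colon|f(x)-g(y)|>\eta\}\le\eta,\]
and likewise with $X$ and $Y$ exchanged. Gromov's distance $\dc(X,Y)$ is the infimum of those $\eta$ for which an $\eta$-coupling exists. This agrees with the definition in \cite{gromov,pestov}, since a pair of parametrizations by $[0,1]$ induces a coupling and every coupling arises in this way. The distance satisfies the triangle inequality \cite[Ch.~5]{shioya}.

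An \emph{$m$-sample} of a probability measure $\nu$ on $\Omega$ consists of $m$ independent points with law $\nu$. It is an $mm$-space $X_m$ under the empirical measure $\nu_m$. Let $n_\nu(\eta,\delta)$ be the least $n\geq1$ such that
\[P\big[\dc((\Omega,\nu),X_m)<\eta\big]\ge1-\delta\quad\text{for all }m\ge n.\]
Put $n_\nu(\eta)=n_\nu(\eta,1/2)$ and
\[n^*_\mu(\eta)=\sup\{n_\nu(\eta)\colon \nu\text{ is a probability measure},\ \nu\le2\mu\}.\]
A typical subpopulation $\nu\le2\mu$ is obtained by conditioning $\mu$ on an event of probability at least $1/2$.

\subsection{Three invariants}

A finite family of Borel sets is \emph{$r$-separated} if points of different members are always more than $r$ apart. Such families underlie Gromov's separation distance \cite{gromov}. From density-based clustering \cite{dbscan} we borrow the \emph{core}
\[\Omega_{k,r}=\{x\in\Omega\colon\mu(B(x,r))\ge1/k\},\]
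which is a closed set. Two points of $\Omega_{k,r}$ are in the same \emph{cluster} if they are joined by a finite chain in $\Omega_{k,r}$ with steps at most $3r$.

Let $M(\e)$ be the least positive integer $k$ with $\mu(\Omega_{k,\e})\ge1-\e$. Let $L(\e)$ be the least $k$ for which, in addition, $\Omega_{k,\e}$ has at most $\e k$ clusters. Notice that $L(\e)\ge1/\e$. Finally, put
\[K(\e)=\sup\Big(\sum_i\sqrt{\mu(A_i)}\Big)^2,\]
where the supremum is over $\e$-separated families with $\mu(A_i)\ge1/M(\e)$ for all $i$. Thus $K\ge1$ is an effective number of separated pieces.

\begin{proposition}\label{p:cover}
Suppose that $N$ Borel sets of diameter at most $\e$ cover $\Omega$ up to a set of measure at most $\e/2$. Then $M(\e)\le L(\e)\le\lceil2N/\e\rceil$ and $K(\e)\le4N$. In particular, the three invariants are always finite.
\end{proposition}

\begin{proof}
Let $k=\lceil2N/\e\rceil$. A covering set containing a point outside $\Omega_{k,\e}$ has measure less than $1/k$. So the complement of the core has measure at most $\e/2+N/k\le\e$. Choose a point in each cluster. The $\e$-balls around these points are $\e$-separated. At most $N$ of them meet the covering sets, and at most $\e k/2$ do not. Hence $L\le k$.

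In a family admissible for $K$, at most $N$ members meet the covering sets, and they contribute at most $\sqrt N$ to $\sum\sqrt{\mu(A_i)}$. The others contribute at most $\sqrt M\,\e/2\le\sqrt N$.
\end{proof}

\subsection{Cells}

Given $k$ and $r$, let $V$ be a maximal subset of $\Omega_{k,r}$ with mutual distances greater than $3r$. The balls $B(v,r)$, $v\in V$, are $r$-separated and have measure at least $1/k$, so $V$ is finite. Assign each point of $U=\bigcup_vB(v,3r)$ to its nearest point of $V$, breaking ties by a fixed order. This partitions $U\supseteq\Omega_{k,r}$ into Borel \emph{basic cells} $P_v$ with
\[B(v,r)\subseteq P_v\subseteq B(v,3r).\]

The next lemma serves both the upper and the lower bound.

\begin{lemma}\label{l:merge}
Let $w$ be a finite Borel measure and $s>0$. The basic cells can be merged into disjoint cells $Q$ of diameter at most $18r+2s$ so that, for some $s$-separated family $\mathcal P$ of basic cells,
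\[\sum_Qw(Q)^{1/3}\le|V|+\sum_{P\in\mathcal P}\sqrt{w(P)}.\]
\end{lemma}

\begin{proof}
Take an unused basic cell $P$ of largest weight $w(P)$ and put it in $\mathcal P$. Let $Q$ be the union of all unused basic cells at distance at most $s$ from $P$, including $P$. If there are $j$ of them, then $w(Q)^{1/3}\le j^{1/3}\big(\sqrt{w(P)}\big)^{2/3}\le j+\sqrt{w(P)}$. Repeat until all basic cells are used.
\end{proof}

We will sort weights on a doubly exponential scale. Put $a_t=2^{(3/2)^t}$ for integers $t\ge0$. Given $w$, a set $A$ has \emph{level} $t$ if $a_t\le w(A)<a_{t+1}$. Since $a_{t+1}/a_t\ge\sqrt2$,
\begin{equation}\label{eq:geom}
a_0+\dots+a_t\le4a_t.
\end{equation}

\section{Sufficient sample size}\label{s:upper}

\subsection{Gromov and Prokhorov distances}

For an $n$-sample $X$ of $\nu$, put
\[\Delta_R=\max_{A\subseteq X}\big(\nu_n(A)-\nu(A^R)\big).\]
By Strassen's theorem \cite{strassen}, there is a coupling of $\nu$ and $\nu_n$ under which $d(x,y)>R$ has probability at most $\Delta_R$. Match each feature of $\Omega$ with its restriction to $X$, and each feature of $X$ with a $1$-Lipschitz extension. This gives $\dc((\Omega,\nu),X)\le\max\{R,\Delta_R\}$.

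Changing one sample point changes $\Delta_R$ by at most $1/n$. McDiarmid's inequality \cite{mcdiarmid} therefore gives $P[\Delta_R>\E\Delta_R+\e]\le e^{-2n\e^2}$. So for $n\ge\e^{-2}\log(1/\delta)$ we have, with probability at least $1-\delta$,
\begin{equation}\label{eq:reduce}
\dc((\Omega,\nu),X)\le\max\{R,\ \E\Delta_R+\e\}.
\end{equation}

Now take finitely many disjoint Borel cells of diameter at most $D$. Make them into a graph by joining cells at distance at most $s$. For a set $S$ of cells, let $\partial S$ consist of the cells outside $S$ within graph distance $3$ of $S$. We identify a set of cells with its union.

Let $w=n\nu$, let $Z$ be a Poisson process with intensity $w$, and put $\xi=Z-w$. The \emph{charges} $\xi(Q)$ of the cells are independent and centred, with variances $w(Q)$. If $O$ is the complement of the union of the cells, then
\begin{equation}\label{eq:graph}
n\,\E\Delta_{4D+3s}\le\sqrt n+w(O)+\E\max_S\big(\xi(S)-w(\partial S)\big).
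\end{equation}
Indeed, $Z$ can be obtained from the sample by adding or deleting on average at most $\sqrt n$ points. If $S$ is the set of cells meeting $A$, then $Z(A)\le Z(O)+Z(S)$, while $A^{4D+3s}$ contains $S\cup\partial S$.

\subsection{Transport along a path}

\begin{lemma}\label{l:path}
Let $G$ be a connected set of cells carrying independent centred charges $\xi$ of total variance $\sigma^2$. For every $a>0$,
\[\E\max_S\big(\xi(S\cap G)-a\,|\partial S\cap G|\big)\le\sigma+\sigma^2/a,\]
where $|\cdot|$ counts cells.
\end{lemma}

\begin{proof}
By Sekanina's theorem \cite{sekanina}, the vertices of a finite connected graph can be listed so that consecutive ones are at graph distance at most $3$. Let $\xi_1,\dots,\xi_l$ be the charges in such an order. We use the second moment argument familiar from queueing theory, cf.\ \cite{kingman}.

Put $R_0=0$. Let $R_j$ be the point of $[-a/2,a/2]$ nearest to $R_{j-1}+\xi_j$, and let $\zeta_j=R_{j-1}+\xi_j-R_j$. Then $(R_{j-1}+\xi_j)^2\ge R_j^2+a|\zeta_j|$. Taking expectations and summing,
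\[\E R_l^2+a\,\E\sum_j|\zeta_j|\le\sigma^2.\]
Now sum $\xi_j=R_j-R_{j-1}+\zeta_j$ over the cells of $S\cap G$. A term $\pm R_j$ with $1\le j<l$ survives only when exactly one of the cells $j,j+1$ is in $S$. The other is then in $\partial S\cap G$, and each cell plays this role at most twice. Hence
\[\xi(S\cap G)\le|R_l|+\sum_j|\zeta_j|+a\,|\partial S\cap G|\]
for all $S$ at once, and the lemma follows.
\end{proof}

\subsection{Sampling}

\begin{theorem}\label{th:upper}
Let $(\Omega,d,\mu)$ be an $mm$-space, and let $X$ be an $n$-sample of a probability measure $\nu$. Assume one of the following, the invariants being those of $\mu$:
\begin{itemize}
\item[(a)] $\nu\le2\mu$ and $\displaystyle n\ge M(\e)+\frac{K(\e)+\log(1/\delta)}{\e^2}$;
\item[(b)] $\nu=\mu$ and $\displaystyle n\ge\frac{L(\e)}{\e}+\frac{\log(1/\delta)}{\e^2}$.
\end{itemize}
Then $\dc((\Omega,\nu),X)<100\e$ with probability at least $1-\delta$.
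\end{theorem}

\begin{proof}
Put $w=n\nu$. In both cases $n\ge\e^{-2}$, so $\sqrt n\le\e n$.

We begin with (b). Use the basic cells for $k=L$ and $r=\e$, with $D=6\e$ and $s=3\e$. Each cell meets the core, and the cells meeting a given cluster form a connected set. So the graph has at most $\e L$ components. Each cell has weight at least $a=n/L$. Apply Lemma \ref{l:path} to every component. By Cauchy--Schwarz, the last term of \eqref{eq:graph} is at most $\sqrt{\e Ln}+L\le2\e n$. Also $w(O)\le\e n$. Thus $\E\Delta_{33\e}\le4\e$, and \eqref{eq:reduce} applies.

For (a), start with the basic cells for $k=M$ and $r=\e$. The balls $B(v,\e)$ are admissible in the definition of $K$, so $|V|\le\sqrt{KM}\le\e n$. Any $\e$-separated family $(A_i)$ of non-empty unions of basic cells is admissible too, and hence
\begin{equation}\label{eq:pack}
\sum_i\sqrt{w(A_i)}\le\sqrt{2nK}\le2\e n.
\end{equation}
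Lemma \ref{l:merge} with $s=\e$ gives cells $Q$ of diameter at most $D=20\e$ with
\[W:=\sum_Qw(Q)^{1/3}\le3\e n.\]
Discard the cells of weight less than $2$. Their total weight is at most $2W$, so now $w(O)\le2\e n+2W\le8\e n$. Every remaining cell has a level. Join cells at distance at most $s=\e$.

We arrange the cells as in a cluster tree \cite{cd}. A \emph{node} is a pair $(t,G)$, where $G$ is a connected component of the graph on the cells of level at least $t$, and $G$ contains a cell of level exactly $t$. Let $\sigma_{t,G}^2$ be the total weight of the cells of $G$ of level exactly $t$.

Apply Lemma \ref{l:path} to each node with $a=a_t/4$, keeping the charges on the cells of level $t$ and setting the others to zero. Every charge is used exactly once. A cell of level $t'$ lies in at most one node for each $t\le t'$. By \eqref{eq:geom}, the values of $a$ for these nodes add up to at most its weight. Therefore
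\begin{equation}\label{eq:nodes}
\E\max_S\big(\xi(S)-w(\partial S)\big)\le\sum_{(t,G)}\Big(\sigma_{t,G}+\frac{4\sigma_{t,G}^2}{a_t}\Big).
\end{equation}
A cell of level $t$ satisfies $w(Q)/a_t\le w(Q)^{1/3}$. So $\sum\sigma_{t,G}^2/a_t\le W$. To bound $\sum\sigma_{t,G}$, divide the nodes into three kinds.

First take the nodes with $\sigma_{t,G}\ge a_t$. For them $\sigma_{t,G}\le\sigma_{t,G}^2/a_t$, so they contribute at most $W$.

Next take the nodes with $\sigma_{t,G}<a_t$ that contain a cell of level at least $t+3$. Assign each of them to one such cell. A cell $Q$ of level $t'$ receives at most one node for each $t\le t'-3$. These contribute at most $4a_{t'-3}=4a_{t'}^{8/27}\le4w(Q)^{1/3}$. The total is at most $4W$.

In each remaining node, $G$ has only cells of levels $t,t+1,t+2$. Let $(t,G)$ and $(t',G')$ be two distinct such nodes with $t\le t'$ and $t\equiv t'\pmod3$. If $G$ and $G'$ overlapped or were adjacent, we would have $G'\subseteq G$. This is impossible both for $t'=t$ and for $t'\ge t+3$. So each residue class of $t$ gives an $\e$-separated family. By \eqref{eq:pack}, the three classes contribute at most $6\e n$.

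The right side of \eqref{eq:nodes} is thus at most $9W+6\e n\le33\e n$. By \eqref{eq:graph}, $\E\Delta_{83\e}\le42\e$, and \eqref{eq:reduce} completes the proof.
\end{proof}

\section{Necessary sample size}\label{s:lower}

\subsection{Features and separated families}

The behaviour of a fixed number of separated sets under concentration is described in \cite{os}. We need an estimate that does not depend on the number of sets.

\begin{lemma}\label{l:transfer}
Let $\pi$ be an $\eta$-coupling of $X$ and $Y$, and let $(A_i)$ be an $s$-separated family in $X$, where $s>2\eta$. There are Borel sets $B_i\subseteq Y$, at mutual distances at least $s-2\eta$, with
\[\sum_i\pi\big(A_i\times(Y\setminus B_i)\big)\le4\eta.\]
If $\sum_i\mu_X(A_i)=1-\omega$, then
\begin{equation}\label{eq:masses}
\sum_i|\mu_X(A_i)-\mu_Y(B_i)|\le8\eta+\omega.
\end{equation}
\end{lemma}

\begin{proof}
For a set $I$ of indices, put $f_I=\min\{s,d(\cdot,\bigcup_{i\in I}A_i)\}$. On $A_i$ this feature takes the value $z_{I,i}$, where $z_{I,i}=0$ for $i\in I$ and $z_{I,i}=s$ otherwise. Let $g_I$ be a matching feature of $Y$. Let $\beta_i(y)$ be the proportion of sets $I$ for which $|g_I(y)-z_{I,i}|>\eta$, and put $B_i=\{\beta_i<1/4\}$.

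Averaging over $I$ gives $\sum_i\int_{A_i\times Y}\beta_i(y)\,d\pi\le\eta$. The first estimate follows by Markov's inequality.

Let $y\in B_i$ and $y'\in B_j$, where $i\ne j$. Half of all sets $I$ contain exactly one of $i,j$. For at least one of these, both $|g_I(y)-z_{I,i}|\le\eta$ and $|g_I(y')-z_{I,j}|\le\eta$. Hence $d(y,y')\ge s-2\eta$.

Finally, the positive parts of $\mu_X(A_i)-\mu_Y(B_i)$ add up to at most $4\eta$. The differences themselves add up to at least $-\omega$, as the $B_i$ are disjoint. This gives \eqref{eq:masses}.
\end{proof}

\subsection{A single measure}

Every subset of an $m$-sample has measure in $\frac1m\Z$. The next two lemmas compare this constraint for different $m$. Call a sample point \emph{isolated} if no other term of the sample lies within $5\eta$ of it. Counting such points is the metric form of the Good--Turing estimate, cf.\ \cite{maurer}.

\begin{lemma}\label{l:isolated}
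Let $n\ge n_\mu(\eta)$. With probability at least $1/2$, a $2n$-sample of $\mu$ has at most $32\eta n$ isolated points. If also $n\ge1/\eta$, then $\mu(\Omega_{100n,r})\ge1-100\eta$ for all $r\ge5\eta$.
\end{lemma}

\begin{proof}
Fix an $n$-sample $X'$ with $\dc(\Omega,X')<\eta$. With probability at least $1/2$ we have $\dc(X_{2n},X')<2\eta$. Apply \eqref{eq:masses} to the family formed by the isolated singletons and the rest of $X_{2n}$. A singleton has measure $1/(2n)$, which is at distance $1/(2n)$ from $\frac1n\Z$. So there are at most $2n\cdot16\eta$ of them.

Let $F$ be the complement of $\Omega_{100n,5\eta}$, and suppose $\omega=\mu(F)>100\eta$. Then $n\omega>100$. By Chebyshev's inequality, at least $n\omega$ of the $2n$ points fall in $F$, except with probability at most $1/50$. The expected number of non-isolated points in $F$ is at most $2n\omega\cdot2n/(100n)=n\omega/25$. So their number is at most $n\omega/2$, except with probability at most $2/25$. Thus with probability at least $9/10$ there are more than $50\eta n$ isolated points, a contradiction. Since cores grow with $r$, the lemma follows.
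\end{proof}

\begin{lemma}\label{l:count}
Let $n\ge\max\{n_\mu(\eta),1/\eta\}$. Every $3\eta$-separated family $(A_i)$ of total measure $1-\omega$ satisfies
\[\sum_i\min\{\mu(A_i),1/n\}\le600\eta+64\omega.\]
\end{lemma}

\begin{proof}
Write $p_i=\mu(A_i)$, and let $\|x\|$ be the distance from $x$ to $\Z$. For each integer $m\in[n,2n]$, some $m$-sample is at distance less than $\eta$ from $\Omega$. By \eqref{eq:masses}, $\sum_i\|mp_i\|\le m(8\eta+\omega)$. Hence
\[\sum_i\sum_{m=n}^{2n}\|mp_i\|\le4n^2(8\eta+\omega).\]
For $0<p\le1/2$, put $j=\min\{\lfloor1/(2p)\rfloor,\lceil n/2\rceil\}$. Then
\[\|mp\|+\|(m+j)p\|\ge\|jp\|=jp\ge\tfrac14\min\{1,np\}.\]
There are at least $n/2$ integers $m\in[n,2n-j]$. Summing over them gives
\[\sum_{m=n}^{2n}\|mp\|\ge\frac{n^2}{16}\min\{p,1/n\}.\]
So the members with $p_i\le1/2$ contribute at most $512\eta+64\omega$. There is at most one other member, and it contributes at most $1/n\le\eta$.
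\end{proof}

\begin{theorem}\label{th:single}
For every $mm$-space,
\[L(\e)\le C\max\{n_\mu(\e/7000),\ \e^{-1}\}.\]
\end{theorem}

\begin{proof}
Put $\eta=\e/7000$, $n=\max\{n_\mu(\eta),\lceil1/\eta\rceil\}$ and $k=100n$. By Lemma \ref{l:isolated}, $\mu(\Omega_{k,\e})\ge1-100\eta\ge1-\e$. The $\e$-neighbourhoods of the clusters of this core are at mutual distances at least $\e$. Each has measure at least $1/k$, and together they cover the core. By Lemma \ref{l:count}, their number is at most $7000\eta k=\e k$. So $L(\e)\le k$.
\end{proof}

\subsection{Subpopulations}

To obtain the factor $\e^{-2}$ we reverse the roles of the space and the sample. We construct a subpopulation whose separated pieces have masses in a coarse lattice. Random fluctuations then push the masses in the sample off that lattice.

\begin{theorem}\label{th:lower}
For every $mm$-space,
\[M(\e)+\frac{K(\e)}{\e^2}\le C\max\{n^*_\mu(\e/7000),\ \e^{-2}\}.\]
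\end{theorem}

\begin{proof}
Put
\[\eta=\e/7000,\qquad n=\max\{n^*_\mu(\eta),\lceil\eta^{-2}\rceil\},\qquad k=100n,\qquad w=k\mu.\]
Then $10\sqrt k\le\eta k$. Take the basic cells for $k$ and $r=6\eta$, with centres $V$ and union $U$. Their diameters are at most $36\eta$. By Lemma \ref{l:isolated}, $M(\e)\le k$ and $w(\Omega\setminus U)\le100\eta k$. It is enough to prove that
\begin{equation}\label{eq:goal}
\sum_i\sqrt{w(A_i)}\le C\eta k
\end{equation}
for every $\e$-separated family with all $w(A_i)\ge1$, since this gives $K(\e)\le C\e^2k$.

\medskip
\emph{Step 1: there are at most $C\eta k$ basic cells.}
The balls $B(v,9\eta)$, $v\in V$, are disjoint. The $\lfloor|V|/2\rfloor$ lightest of them have total measure at most $1/2$. For these $v$, remove the shells $B(v,9\eta)\setminus B(v,6\eta)$, and condition $\mu$ on what is left. We obtain $\nu\le2\mu$.

The chosen balls $B(v,6\eta)$, together with the rest of what is left, form a $3\eta$-separated family of full $\nu$-measure. Each ball has $\nu$-measure at least $1/k$. Lemma \ref{l:count}, applied to $\nu$, gives $\lfloor|V|/2\rfloor\le600\eta k$.

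\medskip
\emph{Step 2: coarse families.}
Let $D\ge36\eta$ and $s=D+3\eta$. Call a set $A\subseteq U$ of positive weight \emph{$D$-coarse} if it is partitioned into finitely many Borel \emph{grains}, each of diameter at most $D$ and of weight at least $w(A)^{3/4}$. We prove \eqref{eq:goal} for every $3s$-separated family $(A_i)_{i\ge1}$ of $D$-coarse sets, with $C$ independent of $D$.

\smallskip
\emph{Reductions.}
Let $u$ be the largest number $2^j$, $j\in\Z$, with $u|V|\le k/10$. Three kinds of members can be dropped, by Step 1.
\begin{itemize}
\item Those with $w(A_i)\ge u^2$ contribute at most $k/u\le20|V|$.
\item Those with $w(A_i)<a_6$ contribute at most $\sqrt{a_6}\,|V|$, because a basic cell meets at most one member.
\item Those with $\mu(A_i^s)>1/8$ contribute at most $8\sqrt k\le\eta k$, because the sets $A_i^s$ are disjoint.
\end{itemize}
The rest can be split into at most $24$ subfamilies, in each of which $\sum\mu(A_i^s)\le1/4$ and all levels are congruent modulo $3$. So assume that our family is one of these. Put $\Sigma=\sum_{i\ge1}\sqrt{w(A_i)}$.

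\smallskip
\emph{The subpopulation.}
If $A_i$ has level $t$, let its \emph{unit} $u_i$ be the largest power of $2$ not exceeding $\min\{u,a_t^{3/4}\}$. Every grain of $A_i$ has weight at least $u_i$. Since $a_t^{3/4}=\sqrt{a_{t+1}}$,
\begin{equation}\label{eq:unit}
u_i\ge\tfrac12\sqrt{w(A_i)}.
\end{equation}
Add the set $A_0=U\setminus\bigcup_{i\ge1}A_i^s$, with grains $A_0\cap P_v$ and unit $u$, and declare its level to be $+\infty$. The family $(A_i)_{i\ge0}$ is $s$-separated. The unit of any member divides the units of all members of equal or higher level.

On each grain, multiply $w$ by a constant in $[0,1]$ so as to round the weight of the grain down to a multiple of its unit. Outside the grains, replace $w$ by zero. Call the resulting measure $w'$, and its total mass $k'$. Each grain outside $A_0$ keeps at least half of its weight. Also
\[k\ge k'\ge w'(A_0)\ge k\big(1-100\eta-\tfrac14-\tfrac1{10}\big)\ge k/2.\]
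Hence $\nu=w'/k'$ is a probability measure with $\nu\le2\mu$.

Let $H=10^5$, and let $X$ be a sample of $\nu$ of size $m=Hk$. Put $\hat w=k'\nu_m$ and $\xi=\hat w-w'$. For every Borel set $A$ we have $\E\,\xi(A)^2\le w'(A)/H$. Define
\[T=\sum_{j\ge1}\frac{2\xi(A_j)^2}{u_j}+\sum_g\frac{\xi(g)^2}{2w'(g)},\]
where $g$ runs over the grains outside $A_0$. For $j\ge1$ the set $A_j$ has at most $w(A_j)^{1/4}\le\sqrt{w(A_j)}$ grains. Together with \eqref{eq:unit}, this gives $\E T\le5\Sigma/H$.

\smallskip
\emph{What closeness implies.}
We claim that if $\dc((\Omega,\nu),X)<\eta$, then
\begin{equation}\label{eq:close}
\sum_{j\ge1}|\xi(A_j)|\le24\eta k+T.
\end{equation}
Let $\pi$ be $k'$ times an $\eta$-coupling on $\Omega\times X$, so that its marginals are $w'$ and $\hat w$. Apply Lemma \ref{l:transfer} in both directions. The family $(A_j\cap X)_{j\ge0}$ yields sets $B_j\subseteq\Omega$, and the family $(A_i)_{i\ge0}$ yields sets $B_i'\subseteq X$. Since $s-2\eta>D$, each grain meets at most one $B_j$ and at most one $B_i'$.

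Call a pair $(x,y)\in A_i\times A_j$ \emph{good} if $x\in B_j$ and $y\in B_i'$. All other pairs are \emph{bad}; their $\pi$-measure $b$ is at most $8\eta k$. Call a good pair \emph{descending} if the level of $A_i$ is lower than that of $A_j$ and $j\ge1$.

First we bound the measure of the descending pairs. Fix a grain $g$ of a set $A_j$, $j\ge1$, of level $t$. Let $e_g$ and $b_g$ be the measures of the descending and of the bad pairs with $y\in g$. All good pairs with $y\in g$ have $x$ in one and the same $A_i$. Suppose $e_g>0$. Then all these pairs are descending, so $\hat w(g)=e_g+b_g$. Moreover $A_i$ has level at most $t-3$. As $t\ge6$,
\[e_g\le w(A_i)<a_{t-2}=a_t^{4/9}\le\tfrac18a_t^{3/4}\le\tfrac14w'(g).\]
Consequently
\[e_g-b_g=2e_g-\hat w(g)\le-\xi(g)-\tfrac12w'(g)\le\frac{\xi(g)^2}{2w'(g)}.\]
The resulting bound on $e_g$ is trivially true if $e_g=0$. So the descending pairs have measure at most $b+\sum_g\xi(g)^2/(2w'(g))$.

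For $j\ge1$, let $F_j$ be the union of the grains that meet $B_j$ and belong to members of level at least that of $A_j$. The sets $F_j$ are disjoint, and $w'(F_j)\in u_j\Z$. A good pair with $x\in F_j$ has $y\in A_j$. A good pair with $y\in A_j$ has $x\in F_j$ or is descending. Therefore
\[\sum_{j\ge1}|\hat w(A_j)-w'(F_j)|\le3b+\sum_g\frac{\xi(g)^2}{2w'(g)}.\]
Since $w'(A_j)\in u_j\Z$ as well, the $j$th term on the left is at least the distance from $\xi(A_j)$ to $u_j\Z$. That distance is at least $|\xi(A_j)|-2\xi(A_j)^2/u_j$. This proves \eqref{eq:close}.

\smallskip
\emph{What randomness implies.}
A binomial variable with parameters $m$ and $p\in[1/m,1/2]$ has variance $\sigma^2\ge mp/2\ge1/2$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. By H\"older's inequality, its mean absolute deviation is at least $\sqrt{mp/10}$. This applies to $p=\nu(A_j)$ for $j\ge1$, and gives
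\[\E|\xi(A_j)|\ge\sqrt{\frac{k'w'(A_j)}{10m}}\ge\sqrt{\frac{w(A_j)}{40H}}=\frac{\sqrt{w(A_j)}}{2000}.\]
Changing one sample point changes $\sum_{j\ge1}|\xi(A_j)|$ by at most $2k'/m$. By the Efron--Stein inequality, this sum has variance at most $2k$. By the inequalities of Chebyshev and Markov, with probability at least $1-\frac18-\frac15>\frac12$ we have both
\[\sum_{j\ge1}|\xi(A_j)|\ge\frac\Sigma{2000}-4\sqrt k\qquad\text{and}\qquad T\le\frac{25\Sigma}H=\frac\Sigma{4000}.\]
On the other hand $m\ge n_\nu(\eta)$, so \eqref{eq:close} holds with probability at least $1/2$. Some sample therefore satisfies all three inequalities. Hence $\Sigma\le10^5\eta k$, which completes Step 2.

\medskip
\emph{Step 3: arbitrary families.}
A basic cell has weight at least $1$, so it is $36\eta$-coarse with a single grain. Step 2 thus applies to every $117\eta$-separated family of basic cells. By Step 1 and Lemma \ref{l:merge}, we can partition $U$ into cells $Q$ of diameter at most $342\eta$ with
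\[\sum_Qw(Q)^{1/3}\le C\eta k.\]

Let $(A_i)$ be $\e$-separated, with $w(A_i)\ge1$. Let $A_i'$ be the union of those sets $A_i\cap Q$ whose weight is at least $w(A_i)^{3/4}$. Split $w(A_i)$ into the weights of $A_i\setminus U$, of $A_i'$ and of the remaining intersections, and divide by $\sqrt{w(A_i)}$. We obtain
\[\sqrt{w(A_i)}\le w(A_i\setminus U)+\sqrt{w(A_i')}+\sum_Qw(A_i\cap Q)^{1/3}.\]
Now sum over $i$. The first terms give at most $100\eta k$. The non-empty sets $A_i'$ are $342\eta$-coarse and $1035\eta$-separated, so by Step 2 the second terms give at most $C\eta k$. Each $Q$ meets at most one $A_i$, so the third terms also give at most $C\eta k$. This is \eqref{eq:goal}.
\end{proof}

Theorems \ref{th:upper}(a) and \ref{th:lower} together say that, for every $mm$-space,
\[c\,\big(n^*_\mu(100\e)+\e^{-2}\big)\ \le\ M(\e)+\frac{K(\e)}{\e^2}\ \le\ C\,\big(n^*_\mu(\e/7000)+\e^{-2}\big).\]
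The term $\e^{-2}$ on the right cannot be omitted, as the one-point space shows.

\section{Consequences and examples}\label{s:cons}

\subsection{Bounds independent of the measure}

Let $N(\Omega,r)$ be the least number of open $r$-balls covering $\Omega$. The theorem in \cite{pestov} involves only these numbers. We can now identify the best bound that does not depend on the measure. The upper estimate below is essentially Dudley's; our contribution is the lower one.

\begin{corollary}\label{c:free}
For every compact metric space $\Omega$ of diameter one,
\[\sup_\mu n_\mu(100\e,\delta)\le C\,\frac{N(\Omega,\e/2)+\log(1/\delta)}{\e^2},\qquad
\sup_\mu n_\mu(\e/7000,\delta)\ge c\,\frac{N(\Omega,2\e)+\log(1/\delta)}{\e^2},\]
where $\mu$ runs over all Borel probability measures on $\Omega$.
\end{corollary}

\begin{proof}
The first bound follows from Theorem \ref{th:upper}(a) and Proposition \ref{p:cover}.

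Put $\eta=\e/7000$. First let $\mu$ be uniform on two points at distance $1$. By \eqref{eq:masses}, $\dc(\Omega,X_m)<\eta$ forces the frequency of the first point to be within $8\eta$ of $\{0,\frac12,1\}$. For $m=\lfloor10^{-4}\eta^{-2}\rfloor$ this has probability at most $(32\eta m+3)/\sqrt m<1/2$. For $m\ge\eta^{-2}$ it fails with probability at least $e^{-Cm\eta^2}$, by Stirling's formula. So $n_\mu(\eta,\delta)\ge c\e^{-2}\log(1/\delta)$.

Next let $\mu$ be uniform on a maximal $\e$-separated set of points. Then $M(\e)=K(\e)$ is the cardinality of this set, which is at least $N(\Omega,2\e)$. Apply Theorem \ref{th:lower}. The term $\e^{-2}$ there is absorbed by the bound just proved.
\end{proof}

\subsection{Connected spaces and manifolds}

\begin{corollary}\label{c:manifold}
The following hold as $\e\to0$, with constants depending on the space.
\begin{itemize}
\item[(a)] Let $\Omega$ be connected, and let $\mu(B(x,r))\ge ar^q$ for all $x$ and all $r\le1$, where $a>0$ and $q\ge1$. Then $n_\mu(\e)=O(\e^{-q-1})$.
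\item[(b)] Let $\Omega$ be a closed connected Riemannian manifold of dimension $q\ge3$, with the geodesic distance and normalized volume. Then $n_\mu(\e)=\Theta(\e^{-q}\log(1/\e))$ and $n^*_\mu(\e)=\Theta(\e^{-q-2})$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) For $k\ge\e^{-q}/a$ the core $\Omega_{k,\e}$ is all of $\Omega$ and forms one cluster. So $L(\e)=O(\e^{-q})$, and Theorem \ref{th:upper}(b) applies.

(b) Small balls of radius $r$ have measure $\Theta(r^q)$. Hence $M(\e)=\Theta(\e^{-q})$, and $K(\e)=O(\e^{-q})$ by Proposition \ref{p:cover}. A maximal $\e$-separated family of balls, whose radius is a large enough fixed multiple of $\e$, shows that $K(\e)=\Theta(\e^{-q})$. This determines the order of $n^*_\mu$.

By \cite[Theorem 2]{gghs}, with probability tending to one, $\mu$ can be transported to $\mu_n$ with all displacements $O((\log n/n)^{1/q})$. This gives the upper bound on $n_\mu$.

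For the lower bound, let $n=\lfloor\gamma\eta^{-q}\log(1/\eta)\rfloor$. If the constant $\gamma$ is small, then for small $\eta$ a $2n$-sample has on average at least $2n\sqrt\eta$ isolated points. Moving one point changes their number by $O(1)$, since a ball of radius $5\eta$ holds boundedly many $5\eta$-separated points. So the variance is $O(n)$, and the number exceeds $32\eta n$ with probability tending to one as $\eta\to0$. By Lemma \ref{l:isolated}, $n<n_\mu(\eta)$.
\end{proof}

In the situation of (a), the covering bound gives $O(\e^{-q-2})$.

\subsection{Two examples}

The first example shows that $K$ cannot be replaced by a covering quantity, even after rescaling $\e$ by an arbitrary constant. It adapts a construction from nearest neighbour search \cite{acp}.

\begin{example}\label{ex:product}
Fix an integer $J\ge1$. Choose a probability measure $\lambda$ on $\{0,\dots,J\}$ with $\theta=\lambda\{J\}>0$ and $\lambda\{i-1\}\ge2\sqrt{\tau_i}$ for $1\le i\le J$, where $\tau_i=\lambda\{i,\dots,J\}$.

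Every set $A$ satisfies $\lambda(A^1)\ge\sqrt{\lambda(A)}$. If $\min A=i\ge1$, this holds because $i-1\in A^1$. If $0\in A$ and $j$ is the least point outside $A^1$, then $j-1\notin A$, so $\lambda(A)\le1-2\tau_j\le\lambda(A^1)^2$.

The same inequality holds for $\mu=\lambda^{\otimes q}$ with the $\ell^\infty$ distance, by induction on $q$. Indeed, let $f(i)$ be the square root of the measure of the section of $A$ over $i$. Then
\[\mu(A^1)\ge\int\max_{|i'-i|\le1}f(i')\,d\lambda(i)=\int_0^\infty\lambda(\{f>t\}^1)\,dt\ge\int_0^\infty\sqrt{\lambda\{f>t\}}\,dt\ge\|f\|_{L^2(\lambda)}=\sqrt{\mu(A)}.\]

Now multiply the distance by $\e/2$ and take $q=\lfloor2\log\e/\log\theta\rfloor$. The members of an $\e$-separated family have disjoint $\e/2$-neighbourhoods, so $K(\e)=1$. Every point has measure at least $\theta^q\ge\e^2$, so $M(\e)\le\lceil\e^{-2}\rceil$. Thus $n^*_\mu(100\e)\le C\e^{-2}$.

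However, a set of diameter less than $J\e/2$ omits $0$ or $J$ in every coordinate. Its measure is at most $(1-\theta)^q=O(\e^\gamma)$, where $\gamma=\gamma(\theta)>0$. If such sets $P_i$ cover half of the mass, then $(\sum\sqrt{\mu(P_i)})^2$ and the number of sets are both at least of order $\e^{-\gamma}$.
\end{example}

The second example shows that subpopulations are needed in Theorem \ref{th:lower}, and that both Theorem \ref{th:upper}(b) and Theorem \ref{th:single} are attained. That a distribution can be easier to learn up to relabelling is known from \cite{vv}.

\begin{example}\label{ex:simplex}
Take $N$ points at mutual distance $1$, with masses $t_i/N$, where $t_i=\frac12+(i-\frac12)/N$. Let $\e<1/3$. A core of measure at least $1/2$ has at least $N/3$ points. So $L(\e)=\Theta(N/\e)$ and $K(\e)=\Theta(N)$. We claim that
\begin{equation}\label{eq:simplex}
\E\,\dc(\Omega,X_m)\le C\big(N/m+N^{-1/2}\big)\qquad\text{for }m\ge N.
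\end{equation}

Every permutation is an isometry. So $\dc$ is at most the $\ell^1$ distance between the two sorted lists of masses. Put $h=m/N$, and let $Y_t$ denote a Poisson variable with mean $ht$. At an expected cost of $m^{-1/2}$, replace the counts with independent variables $Y_{t_i}$. The sorted distance becomes the mass transportation distance between the empirical laws of $(t_i)$ and of $(Y_{t_i}/h)$.

The second of these laws is within $CN^{-1/2}$ of its mean, in expectation: integrate the standard deviation of its distribution function, which at $x\ge0$ is at most $\sqrt{P[Y_{3/2}>hx]/N}$. At a further cost of $C/N$, replace the $t_i$ with a uniform point of $[\frac12,\frac32]$. By Kantorovich duality, it remains to check that for $1$-Lipschitz $\psi$,
\[\Big|\int_{1/2}^{3/2}\big(\E\psi(Y_t/h)-\psi(t)\big)\,dt\Big|\le\frac2h.\]
The function $\Phi(t)=\E\,h^{-1}\sum_{0\le j<Y_t}\psi(j/h)$ has derivative $\E\psi(Y_t/h)$. Also $|\Phi(t)-\int_0^t\psi|\le t/h$, since the Riemann sum and the variance of $Y_t/h$ each cause an error of at most $t/(2h)$. This proves \eqref{eq:simplex}.

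For $N\ge C\e^{-2}$ we get $n_\mu(\e/7000)\le CN/\e$, which matches Theorem \ref{th:single}. By Theorem \ref{th:lower}, some subpopulation $\nu$ has $n_\nu(\e/7000)\ge cN/\e^2$. This matches Theorem \ref{th:upper}(b), because $L(\e')\le\lceil2N/\e'\rceil$ for every $\e'$ and every measure on $N$ points.
\end{example}

\subsection{Dimension and noise}

Pestov's separation dimension is given by $\partial_{sep}^{-1/2}=2\int_0^{1/2}\mathrm{sep}_\kappa\,d\kappa$, where $\mathrm{sep}_\kappa$ is the supremum of the distances between two sets of measure at least $\kappa$.

\begin{corollary}
In the setting of Theorem \ref{th:upper}, let $\Omega$ have diameter at most one. With probability at least $1-\delta$,
\[\big|\partial_{sep}(\Omega,\nu)^{-1/2}-\partial_{sep}(X)^{-1/2}\big|\le400\e.\]
\end{corollary}

\begin{proof}
Put $r=100\e$. The proof of the theorem gives a coupling under which $d(x,y)>r$ has probability at most $r$. Pass from two sets to their $r$-neighbourhoods. For $\kappa>r$, this shows that $\mathrm{sep}_{\kappa-r}$ of either space is at least $\mathrm{sep}_\kappa$ of the other minus $2r$. Now integrate, using $\mathrm{sep}_\kappa\le1$.
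\end{proof}

It is observed in \cite{pestov} that covering bounds become useless under high-dimensional noise. Theorem \ref{th:single} shows that every bound on $n_\mu$ must do so. Let $\mu$ be the convolution of any probability measure on $\mathbb R^q$ with the Gaussian measure of covariance $I/q$. Its density is at most $(q/2\pi)^{q/2}$, so every $\e$-ball has measure at most $(e\e^2)^{q/2}$. Hence $L(\e)\ge(e\e^2)^{-q/2}$. For fixed $\e\le1/2$, the size $n_\mu(\e/7000)$ grows at least exponentially in $q$.

\section{Comparison to earlier sampling bounds}\label{s:comparison}

\subsection{The theorem of Pestov}

Put
\[I=\int_{\e^2/8}^4\sqrt{N(\Omega,u/4)\log(4/u+1)}\,du.\]
The sample size printed in the arXiv version of \cite{pestov}, Subsection 3.3, is $C\e^{-4}\max\{\log(2/\delta),I\}$. Here $I$ should read $I^2$. To see that the printed form cannot hold, take $N$ copies of $[0,1]$ at mutual distance one, with the uniform measure. For fixed $\e$ we have $I=O(\sqrt N)$. But $L(\e)\ge N$, so by Theorem \ref{th:single} the sample size at a small fixed accuracy grows at least linearly in $N$.

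For $\e\le1/20$, integration over $[\e/100,\e/50]$ gives $I^2/\e^4\ge cN(\Omega,\e/200)/\e^2$. In this range the corrected theorem therefore follows from Theorem \ref{th:upper}(a) and Proposition \ref{p:cover}. On a manifold of dimension $q\ge3$ it asks for $\e^{-2q}\log(1/\e)$ points, to be compared with Corollary \ref{c:manifold}(b).

\subsection{The partition method of Dudley}

The argument of \cite{dudley} compares $\mu_n$ with $\mu$ on disjoint sets $P_1,\dots,P_N$ of diameter at most $\e$ that carry all but $O(\e)$ of the mass. It needs $(\sum\sqrt{\mu(P_i)})^2/\e^2\le N/\e^2$ points. By Proposition \ref{p:cover}, each part of Theorem \ref{th:upper} recovers the bound $N/\e^2$ up to constants. Part (a) gains a power of $\e$ in Example \ref{ex:product}, and part (b) gains a factor $\e$ in Corollary \ref{c:manifold}(a).

\subsection{Some related results}

\begin{itemize}
\item \emph{Mass transportation.} Rates on general metric spaces are studied in \cite{blg,wb,boedihardjo,dfm}. Upper bounds transfer through the inequality $\dc\le\sqrt{W_1}$ of \cite{pestov}. In dimension $q\ge3$ this route gives $\e^{-2q}$ points.
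\item \emph{Optimal matching.} Exact orders are known for the Prokhorov distance on the square \cite{yukich} and for the $\infty$-transportation distance on manifolds \cite{gghs}. For those particular measures they are better than Theorem \ref{th:upper}.
\item \emph{Other distances between $mm$-spaces.} Samples are treated in the Gromov--Hausdorff--Prokhorov distance in \cite{gk}, and in Gromov--Wasserstein distances in \cite{low}. These compare the metrics themselves, and high-dimensional spheres do not converge to a point in them.
\end{itemize}

\section{Discussion}

The size of a sample that is faithful in Gromov's distance for all subpopulations is governed by two things: the mass of small balls, and the masses of separated pieces. This description involves no logarithmic loss and no regularity assumption. Covering numbers give the right answer for the worst measure on a compact space, but can overestimate it for a given one.

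Our upper bounds match every feature with its own restriction. Theorem \ref{th:lower} shows that, uniformly over subpopulations and above the size $\e^{-2}$, the freedom to match features in other ways affects only the constants. For a single measure, Theorems \ref{th:upper}(b) and \ref{th:single} show that above the size $\e^{-1}$ this freedom saves at most a factor of order $1/\e$, after a constant change of accuracy. Example \ref{ex:simplex} shows that it can save that much.

We have not determined $n_\mu$ up to constants for every single measure. Example \ref{ex:simplex} suggests that an answer must involve the approximate symmetries of the space and the distribution of the masses of its pieces. Our lower bounds also concern the sample itself, with its empirical measure. It remains to be seen for which spaces some other $mm$-space, computed from the sample, does better.

\begin{thebibliography}{99}

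\bibitem{acp} Andoni, A., Croitoru, D. \& P\u{a}tra\c{s}cu, M. (2008). Hardness of nearest neighbor under L-infinity. In Proc.\ 49th IEEE FOCS (pp.\ 424--433).

\bibitem{boedihardjo} Boedihardjo, M.T. (2025). Optimality of empirical measures as quantizers. arXiv:2508.02615.

\bibitem{blg} Boissard, E. \& Le Gouic, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist., 50, 539--563.

\bibitem{cd} Chaudhuri, K. \& Dasgupta, S. (2010). Rates of convergence for the cluster tree. In Advances in Neural Information Processing Systems 23.

\bibitem{dfm} Dedecker, J., Fischer, A. \& Michel, B. (2026). Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133.

\bibitem{dudley} Dudley, R.M. (1969). The speed of mean Glivenko--Cantelli convergence. Ann.\ Math.\ Statist., 40, 40--50.

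\bibitem{dbscan} Ester, M., Kriegel, H.-P., Sander, J. \& Xu, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. In Proc.\ KDD-96 (pp.\ 226--231).

\bibitem{gk} Gadgil, S. \& Krishnapur, M. (2011). Lipschitz correspondence between metric measure spaces and random distance matrices. arXiv:1110.6333.

\bibitem{gghs} Garc\'ia Trillos, N., Gerlach, M., Hein, M. \& Slep\v{c}ev, D. (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. Found.\ Comput.\ Math., 20, 827--887. arXiv:1801.10108.

\bibitem{gromov} Gromov, M. (1999). Metric Structures for Riemannian and Non-Riemannian Spaces. Birkh\"auser.

\bibitem{kingman} Kingman, J.F.C. (1962). Some inequalities for the queue GI/G/1. Biometrika, 49, 315--324.

\bibitem{low} Leung, P.K., Okada, R. \& Wong, S.L.-H. (2026). The rate of convergence of empirical $(p,q)$-Gromov--Wasserstein distances. arXiv:2611.26499.

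\bibitem{maurer} Maurer, A. (2022). Concentration of the missing mass in metric spaces. arXiv:2206.02012.

\bibitem{mcdiarmid} McDiarmid, C. (1989). On the method of bounded differences. In Surveys in Combinatorics (pp.\ 148--188). Cambridge University Press.

\bibitem{os} Ozawa, R. \& Shioya, T. (2015). Limit formulas for metric measure invariants and phase transition property. Math.\ Z., 280, 759--782.

\bibitem{pestov} Pestov, V. (2008). An axiomatic approach to intrinsic dimension of a dataset. Neural Networks, 21, 204--213. arXiv:0712.2063.

\bibitem{sekanina} Sekanina, M. (1960). On an ordering of the set of vertices of a connected graph. Publ.\ Fac.\ Sci.\ Univ.\ Brno, 412, 137--142.

\bibitem{shioya} Shioya, T. (2016). Metric Measure Geometry. European Mathematical Society. arXiv:1410.0428.

\bibitem{strassen} Strassen, V. (1965). The existence of probability measures with given marginals. Ann.\ Math.\ Statist., 36, 423--439.

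\bibitem{vv} Valiant, G. \& Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In Proc.\ 43rd ACM STOC (pp.\ 685--694).

\bibitem{wb} Weed, J. \& Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 25, 2620--2648.

\bibitem{yukich} Yukich, J.E. (1989). Optimal matching and empirical measures. Proc.\ Amer.\ Math.\ Soc., 107, 1051--1059.

\end{thebibliography}

\end{document}
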